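\documentclass[11pt,a4paper,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\A{\bm{A}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\one{\mathbf{1}}
\def\sg{\operatorname{sg}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Exact Detectability Threshold and Size of the Hard Phase\\in the Asymmetric Planted Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilinski, Mazzarisi, Tantari and Lillo predicted from the linear stability of belief propagation that a directed planted partition of average degree $c$ becomes detectable on a line $c\lambda=1$. They also found numerically that a hard phase sometimes precedes this line. We determine the true threshold when the number $q$ of groups is large. Uniformly in the assortativity and the asymmetry, it equals $\min\{1/\lambda,(1-o(1))c_u\}$, where $c_u$ is the threshold of the undirected projection and the first entry carries no error term. At fixed assortativity the hard phase occupies a window of asymmetries of width of order $(q\log q)^{-1/2}$, and we find the constant. For every odd $q\ge5$ and every degree, we also prove that the line is exact whenever the excess within-group degree lies between zero and one. The upper limit is optimal as $q$ grows.
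\end{abstract}

\maketitle

\section{INTRODUCTION}

The groups of a directed network leave two traces: they affect which nodes are linked, and they affect which way the links point. In a sparse network both traces may be too faint for any inference method. The stochastic block model is the standard setting in which to locate this limit.

For undirected networks, Decelle, Krzakala, Moore and Zdeborov\'a \cite{decelle} predicted a transition at the Kesten--Stigum bound \cite{ks}, where the uninformative fixed point of belief propagation (BP) loses stability. Recovery is possible above the bound \cite{abbe}. The bound is exact for two groups \cite{mns,massoulie}, and for three or four groups at large degree \cite{mss1}. Recent preprints remove the degree restriction for three groups and for the ferromagnetic four-state model on trees \cite{openai}. With many groups the bound is not exact. The threshold is then known up to constant factors \cite{banks}, and through a variational formula in the disassortative case \cite{ckpz}. Its relation to testing and to the mutual information is studied in \cite{mss2}.

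Wilinski, Mazzarisi, Tantari and Lillo \cite{wmtl} extended the stability calculation to directed networks. For their asymmetric planted partition they obtained a closed-form line $c\lambda=1$. Their simulations with nine groups show a hard phase, in which the groups appear recoverable below the line, and this phase shrinks as the asymmetry grows. Related rigorous results concern spectral recovery in directed graphs \cite{coste} and cyclic synchronization with Gaussian noise \cite{pwbm}. These works do not decide which part of the line is the true threshold.

In this paper we answer that question for many groups, over the whole range of parameters. We first prove that the line is exact in an explicit region, for every odd $q\ge5$. We then show that for large $q$ only two things can happen: either the line is exact, or the directions improve the threshold by a vanishing relative amount. This gives the asymptotic boundary of the hard phase. The proofs are in the appendices.

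\section{MODEL}

\emph{Asymmetric planted partition}.
Throughout, $q\ge5$ is odd. Each of $N$ nodes has an independent uniform label $t_i\in\Z_q$. Given the labels, a link $i\to j$ is present independently with probability $c_{t_it_j}/N$. Here $c_{aa}=c_{\rm in}$, while $c_{a,a+x}$ equals $c^{(1)}_{\rm out}$ for odd $x$ and $c^{(2)}_{\rm out}$ for even $x$, where $1\le x\le q-1$. All three rates are positive. We write $\A$ for the adjacency matrix and $c$ for the total average degree. The assortativity and asymmetry parameters of \cite{wmtl} are
\[
\varepsilon=\frac{c^{(1)}_{\rm out}+c^{(2)}_{\rm out}}{2c_{\rm in}},\qquad \gamma=\frac{c^{(1)}_{\rm out}}{c^{(2)}_{\rm out}}.
\]
We exclude the structureless case $\varepsilon=\gamma=1$ and put
\be\label{eq:par}
\theta=\frac{1-\varepsilon}{1+(q-1)\varepsilon},\quad
\delta=\frac{\gamma-1}{\gamma+1},\quad
\beta=\frac{(1-\theta)\delta}{q}\cot\frac{\pi}{2q},\quad
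\lambda=\theta^2+\beta^2 .
\ee
Then $c_{ab}=\frac c2K(b-a)$, with
\be\label{eq:K}
K(x)=q\theta\,\one_{x=0}+(1-\theta)\bigl(1+\delta\sg(x)\bigr),
\ee
where $\sg(0)=0$ and $\sg(x)=(-1)^{x+1}$ for $1\le x\le q-1$. Note that $-1/(q-1)<\theta<1$. We call $c\theta$ the excess within-group degree. The condition $c\lambda>1$ is the detectability condition predicted in \cite{wmtl}:
\be\label{eq:line}
cq^2<\bigl(2c_{\rm in}-c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\bigr)^2+\bigl(c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\bigr)^2\cot^2\frac{\pi}{2q}.
\ee

\emph{Detectability}.
The overlap of an estimator $\hat{\bm t}(\A)$ is
\[
Q=\frac{\max_\pi N^{-1}\#\{i:\pi(\hat t_i)=t_i\}-1/q}{1-1/q},
\]
where $\pi$ runs over the permutations of the labels. The model is \emph{detectable} if $\limsup_N\E Q>0$ for some estimator. The estimator may be randomized and may use the parameters, and its running time is unrestricted. The limit $N\to\infty$ is always taken first.

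Deleting links at random shows that detectability is monotone in $c$. Let $c_*=c_*(q,\varepsilon,\gamma)$ be the threshold. Let $c_u=c_u(q,\varepsilon)$ be the threshold of the undirected model with link probabilities $(c_{ab}+c_{ba})/N$, with $c_u=\infty$ when $\varepsilon=1$. By the \emph{hard phase} we mean the interval $c_*<c<1/\lambda$. We make no claim about its computational complexity.

\emph{Belief propagation}.
Let $\av{\cdot}$ be the uniform average on $\Z_q$, and let $\|\cdot\|_p$ be the associated norms. A \emph{density} is a function $\psi\ge0$ with $\av\psi=1$. Put
\[
\phi(x)=x\log x-x+1,\qquad D(\psi)=\av{\phi(\psi)},
\]
and let $D_0$ be the value of $D(K)$ at $\gamma=1$. Depending on the direction of the link, a neighbour with belief $\psi$ sends one of the messages
\be\label{eq:S}
K_\pm\psi=1+\theta(\psi-1)\pm\beta S\psi,\qquad
S\psi(a)=\tan\frac{\pi}{2q}\sum_x\sg(x)\psi(a+x).
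\ee
The operator $S$ is antisymmetric and annihilates constants. Let $\omega(a)=e^{\pi i(q-1)a/q}$. Since $\sum_x\sg(x)z^x=(z-1)/(z+1)$ when $z^q=1$, the nonconstant characters satisfy
\be\label{eq:spec}
S\omega^{\pm k}=\pm ib_k\,\omega^{\pm k},\qquad
0<b_k=\frac{\tan(\pi/2q)}{\tan(k\pi/2q)}\le\frac1k,\qquad k=1,3,\dots,q-2 .
\ee
The leading transfer eigenvalues are therefore $\theta\pm i\beta$.

Let $\mu$ be a law on densities that is invariant under the shifts of $\Z_q$. Let $\nu$ be the law of $K_\pm\psi$, for $\psi\sim\mu$ and a uniform sign. Take a Poisson$(c)$ number $n$ of independent messages $\chi_j\sim\nu$, and set $\Pi=\prod_{j\le n}\chi_j$ and $Z=\av\Pi$. We call $\mu$ a \emph{fixed point} if
\be\label{eq:fp}
\int\varphi\,d\mu=\E\bigl[Z\,\varphi(\Pi/Z)\bigr]
\ee
for all continuous $\varphi$. The point mass at $\psi\equiv1$ is the trivial, or paramagnetic, fixed point.

\section{RESULTS}

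\emph{Detectability transitions}.
Linear stability rules out only small perturbations of the paramagnetic solution. Our first result gives a region in which it also decides detectability.

\begin{theorem}\label{th:1}
Let $q\ge5$ be odd and suppose that $-(1-1/q)\le c\theta\le1$. Then the model is detectable if and only if $c\lambda>1$. In particular, $c_*=1/\lambda$ whenever $-(1-1/q)\lambda\le\theta\le\lambda$.
\end{theorem}

For $\theta\ge0$, the last condition says that the eigenvalue $\theta+i\beta$ lies outside the open disc with diameter $[0,1]$. For the values $q=c=9$ simulated in \cite{wmtl}, the theorem covers every $\gamma$ and all $\varepsilon\in[8/17,89/17]$. Thus there is no hard phase at $\varepsilon=0.8$, a case that those simulations left unresolved.

\emph{Many groups}.
For large $q$ we need no restriction on the parameters.

\begin{theorem}\label{th:2}
For every $\eta\in(0,1)$ there is $q_0$ such that, for all odd $q\ge q_0$ and all $\varepsilon,\gamma$,
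\be\label{eq:main}
\min\{1/\lambda,\ (1-\eta)c_u\}\le c_*\le\min\{1/\lambda,\ c_u\}.
\ee
The model is undetectable when $c$ equals the lower bound.
\end{theorem}

So the line (\ref{eq:line}) is exact whenever it precedes the undirected threshold by the factor $1-\eta$. Otherwise the directions lower the threshold by at most that factor. The undirected threshold is explicit in the two natural scalings.

\begin{theorem}\label{th:3}
Let $q\to\infty$ with $\theta=\theta(q)\ne0$. If $\theta\ge q^{-o(1)}$, then $c_u\sim1/\theta$. If $|\theta|\le q^{-1+o(1)}$, then $c_u\sim2\log q/D_0$.
\end{theorem}

The bound $c_u\le2\log q/D_0$ is due to Banks, Moore, Neeman and Netrapalli \cite{banks}, and $c_u\ge1/\theta$ is the usual percolation bound.

\emph{Size of the hard phase}.
Combining the three theorems gives the phase diagram.

\begin{corollary}
(a) Fix $c$, $\gamma$ and $\theta>0$. For all large odd $q$, the model is detectable if and only if $c\max\{\lambda,\theta\}>1$. In particular, the upper limit $1$ in Theorem \ref{th:1} cannot be raised.

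(b) Fix $\varepsilon\ne1$ and $\eta>0$, and let
\be
\Gamma_q=\pi\sqrt{\frac{\phi(1/\varepsilon)}{2q\log q}} .
\ee
For all large odd $q$, we have $c_*=1/\lambda$ if $|\gamma-1|\ge(1+\eta)\Gamma_q$, and $c_*<1/\lambda$ if $|\gamma-1|\le(1-\eta)\Gamma_q$. Uniformly in $\gamma$,
\be\label{eq:size}
\lambda c_*=\min\{1,(\gamma-1)^2/\Gamma_q^2\}+o(1).
\ee
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{th:1} if $c\theta\le1$, and from $c_*\le c_u\sim1/\theta$ otherwise. In part (b), $\theta=O(1/q)$ and $D_0\sim\phi(1/\varepsilon)/q$. Hence $\lambda c_u=(1+o(1))4\delta^2/\Gamma_q^2+o(1)$, and Theorem \ref{th:2} applies.
\end{proof}

Equation (\ref{eq:size}) quantifies, for many groups, the shrinking of the hard phase seen in \cite{wmtl}.

\emph{Method}.
Appendix \ref{ap:A} proves the upper bounds. It also shows that detectability produces a nontrivial shift-invariant fixed point. This step adapts the pinning method \cite{montanari,ckpz} and the perturbation and cavity arguments of \cite{bp,dm}. Appendix \ref{ap:B} reduces the entropy inequalities we need to a space of three points, refining the sub-Gaussian approach of \cite{pwbm}.

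Appendix \ref{ap:C} proves Theorem \ref{th:1} by a conditional second moment. The plain second moment, as used in \cite{banks}, fails once $c\theta^2$ exceeds order $(\log q)/q$. We avoid this by using the fact that the excess within-group links almost form a forest. Appendix \ref{ap:D} treats the remaining parameters. There, a nontrivial fixed point below the line must carry information of order $\log q$ per node, whereas the directions supply only a bounded amount.

\section{Conclusions}

We have shown that, with many groups, the asymmetric planted partition becomes detectable through whichever of two mechanisms acts first. One is the linear instability computed in \cite{wmtl}, which then gives the threshold exactly. The other is already present in the undirected projection. At fixed assortativity, an asymmetry of order $(q\log q)^{-1/2}$ is enough for the first mechanism to win and the hard phase to disappear.

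Our proofs do not cover $q=3$, where the leading Fourier mode has a nonzero third moment. For a fixed $q$, they do not locate the exact point at which the hard phase ends. They also concern statistical detectability only, and give no efficient algorithm.

\appendix

\section{From the Graph to Fixed Points}\label{ap:A}

Reversing all links replaces $\gamma$ by $1/\gamma$, so we assume $\delta,\beta\ge0$. In this appendix and in Appendix \ref{ap:C}, constants may depend on the model.

\emph{Poisson links}.
We work with independent Poisson variables $A_{ij}$ of mean $\frac{c}{2N}K^t_{ij}$, for all ordered pairs including $i=j$, where $K^t_{ij}=K(t_j-t_i)$. The likelihood ratio of Bernoulli$(p)$ to Poisson$(p)$ has second moment $e^p(1-p+p^2)\le e^{p^2}$. The absence of loops costs a bounded factor. Hence events of vanishing probability in the Poisson model have vanishing probability in the original model. The same holds for the randomly oriented undirected model, compared with the Poisson model at $\gamma=1$.

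It therefore suffices to prove undetectability in the Poisson model. To prove detectability, it suffices to obtain there an overlap bounded away from zero with probability tending to one along a subsequence.

\emph{Free energy}.
Let $Y_m$ consist of $\A$, of $m\le N$ independent uniform nodes, and of the labels of those nodes. Define
\[
L_\sigma=\prod_{i,j}(K^\sigma_{ij})^{A_{ij}}e^{-\frac c{2N}(K^\sigma_{ij}-1)},\qquad
Z_m=q^{-N}\sum_{\sigma}L_\sigma\,\one\{\sigma\text{ agrees with the revealed labels}\}.
\]
The posterior given $Y_m$ is proportional to the summand. Also, $q^mZ_m$ is the likelihood ratio of $Y_m$ against a structureless graph with independent uniform revealed values. Thus
\be\label{eq:Zlow}
\PP(Z_m\le x)\le q^mx .
\ee

We have $\operatorname{Var}\log Z_m=O(N)$. This remains true if we include the likelihood factors of at most $N$ noisy observations of uniform nodes, made through a fixed positive channel. To see this, generate $\A$ by thinning a marked Poisson graph that is independent of the labels. Changing one link or one noisy observation changes $\log Z_m$ by $O(1)$. Changing the label of a node, or the constraint on it, changes $\log Z_m$ by $O(1+d)$, where $d$ counts the candidate links and observations at that node. Since $\E d^2=O(1)$, the Efron--Stein inequality gives the claim.

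The free energy is
\be\label{eq:F}
\cF_N(c)=\frac1N\E\log Z_0=\frac c2D(K)-\frac1NI(\bm t;\A)+o(1),\qquad \cF_N(c)\ge0 .
\ee
Let $\cE_{N,m}(c)=N^{-2}\sum_{i,j}\E\,\phi(\E[K^t_{ij}\mid Y_m])$. This is nondecreasing in $c$, by thinning and Jensen's inequality. Adding an infinitesimal layer of links gives the Poisson channel identity \cite{gsv}
\[
\frac{d}{dc}\frac{H(\bm t\mid Y_m)}N=\frac12\bigl(\cE_{N,m}(c)-D(K)\bigr)+O(1/N).
\]
Integrating from $0$ and using $H(\bm t\mid\A)\ge H(\bm t\mid Y_m)$, we get for $c'>c$
\be\label{eq:area}
\cF_N(c')\ge\frac{c'-c}2\,\cE_{N,m}(c)-\frac mN\log q-o(1).
\ee

\begin{lemma}\label{le:pos}
If $\limsup_N\cF_N(c)>0$, then the model is detectable.
\end{lemma}

\begin{proof}
By the variance bound, for some $a>0$ we have $Z_0\ge e^{aN}$ with probability tending to one along a subsequence. Draw $\sigma$ from the posterior given $\A$. If the joint empirical law of $(\bm t,\sigma)$ is within $\zeta$ of uniform, then
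\[
\E[L_\sigma\mid\bm t]=\exp\Bigl(\frac c{2N}\sum_{i,j}(K^t_{ij}-1)(K^\sigma_{ij}-1)\Bigr)\le e^{C\zeta N}.
\]
The probability of drawing such a pair while $Z_0\ge e^{aN}$ is thus at most $e^{(C\zeta-a)N}$. This vanishes for small $\zeta$.

Both marginals of the empirical law tend to uniform. By Birkhoff's theorem, a doubly stochastic matrix $B$ satisfies $\max_\pi\sum_aB_{a\pi(a)}\ge\sum_{a,b}B_{ab}^2=1+\sum_{a,b}(B_{ab}-1/q)^2$. So, with probability tending to one, the overlap of $\sigma$ is bounded away from zero.
\end{proof}

When $\theta\ge0$, the two terms of (\ref{eq:K}) split $\A$ into two conditionally independent Poisson graphs, as in the random-cluster representation \cite{fk}. We call the links of the first one \emph{copy links}. Inside each group they form a random graph of mean degree $c\theta+o(1)$.

We use the following classical facts \cite{er}. The cycle rank (links minus nodes plus components) of a random graph of mean degree $a$, divided by the number of nodes, converges in probability to a limit $\varrho(a)$. This limit is zero for $a\le1$ and positive for $a>1$. For $a>1$ there is one giant component of asymptotically deterministic relative size, and the other components have at most logarithmic size.

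\begin{lemma}\label{le:up}
We have $c_*\le\min\{1/\lambda,c_u\}$ and $c_u\le2\log q/D_0$. If $q\to\infty$ and $\theta\ge q^{-o(1)}$, then $c_u\le(1+o(1))/\theta$.
\end{lemma}

\begin{proof}
Forgetting directions in the original model gives the undirected link probabilities up to $O(N^{-2})$. The total squared Hellinger distance is $O(1/N)$, so $c_*\le c_u$. The bound $c_u\le2\log q/D_0$ follows from (\ref{eq:F}), Lemma \ref{le:pos} and $I(\bm t;\A)\le N\log q$.

Let $c\lambda>1$ and $m=\lfloor\zeta N\rfloor$. The neighbourhoods of two uniform nodes converge to independent Poisson$(c)$ trees, with labels revealed with probability $\zeta'=1-e^{-\zeta}$. We use the Kesten--Stigum estimator. Let $X^{(0)}=\omega(t)/\zeta'$ at a revealed node and $X^{(0)}=0$ elsewhere. Let
\[
X^{(d+1)}=\frac1{c\lambda}\sum_{\text{children }j}(\theta\mp i\beta)X_j^{(d)},
\]
where the coefficient is the conjugate of the eigenvalue for the direction of the link. Then $\E[X^{(d)}\mid t]=\omega(t)$ and $\E|X^{(d+1)}|^2=1+\E|X^{(d)}|^2/(c\lambda)$. For large $d$ the second moment is at most $B=1+c\lambda/(c\lambda-1)$.

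For the two roots, $|\E[(K^t_{ij}-1)\bar X_iX_j]|^2=\lambda$. Cauchy--Schwarz and the bound $\phi(x)\ge(x-1)^2/(2\max K)$ on $[0,\max K]$ give
\[
\liminf_N\cE_{N,m}(c)\ge\frac{\lambda}{2B^2\max K}.
\]
This does not depend on $\zeta$. Taking $\zeta$ small in (\ref{eq:area}) shows that every $c'>c$ is detectable. Hence $c_*\le1/\lambda$.

Finally, let $\gamma=1$ and $c\theta=a>1$. Keep the true labels on the $q$ giant copy components, and give each other copy component an arbitrary constant label. This produces $q^{(1-a/2+\varrho(a)+o(1))N}$ assignments, most of which are asymptotically balanced. For each balanced one,
\[
L_\sigma\ge(q\theta)^{aN/2}(1-\theta)^{c(1-\theta)N/2}e^{-o(N)}.
\]
Since $(1-\theta)\log(1-\theta)\ge-\theta$, we obtain $\liminf\cF_N\ge\varrho(a)\log q-\frac a2(1+\log\frac1\theta)$. For fixed $a$ and $\theta\ge q^{-o(1)}$, this is positive when $q$ is large.
\end{proof}

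For a fixed point $\mu$, define
\[
I=\int D\,d\mu,\qquad J=\int D\,d\nu,\qquad
\cE=\iint\phi(\av{\psi\chi})\,\mu(d\psi)\nu(d\chi).
\]
Jensen's inequality gives $\cE\le J\le D(K)$. By shift invariance, the formula $\rho(a-b)=\int\psi(a)\psi(b)\,d\mu$ defines a density $\rho$. If $\mu$ is nontrivial, then $\rho(0)>1$.

\begin{lemma}\label{le:fp}
Suppose that the Poisson model is detectable. Then there are a nontrivial fixed point $\mu$ with $I\le\frac c2D(K)$, a subsequence of $N$, and numbers $m=o(N)$ such that:

(i) $\cE_{N,m}(c)\to\cE$;

(ii) if $\sigma$ is drawn from the posterior given $Y_m$, then $N^{-1}\#\{i:t_i=a,\sigma_i=b\}\to q^{-2}\rho(a-b)$ in probability.
\end{lemma}

\begin{proof}
Start from a subsequence on which some estimator has $\E Q$ bounded away from zero.

\emph{Factorization.} Let $M=\lceil N^{2/3}\rceil$ and $H_m=N^{-1}\sum_iH(t_i\mid Y_m)$. This sequence is nonincreasing in $m$ and lies in $[0,\log q]$. So we can choose $m\le N^{5/6}$ with $\Delta_N=H_m-H_{m+M}\to0$. Write $Y=Y_m$. The number $\Delta_N$ is the mutual information, given $Y$ and the node indices, between the label of one uniform node and the labels of $M$ others.

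By the chain rule and Pinsker's inequality, the posterior of any fixed number of uniform nodes is within $o(1)$ of the product of its marginals, in expected total variation. Let $\psi_i$ be the posterior density of $t_i$, and let $\mu_N=N^{-1}\sum_i\delta_{\psi_i}$.

\emph{Concentration.} Fix $u:\Z_q\to(0,1)$. Choose $M$ further uniform nodes $j_k$ and observe conditionally independent bits $z_k$ of means $u(t_{j_k})$. Put
\[
V=-\frac1M\log\PP(z_1,\dots,z_M\mid Y,j_1,\dots,j_M).
\]
Then $MV$ is a difference of two log-partition functions, so $\operatorname{Var}V=O(N/M^2)\to0$.

Expand $V$ by the chain rule, and drop the conditioning on the earlier bits in each term. By Pinsker's inequality this costs $O(\sqrt{\Delta_N})$ in $L^1$. The resulting terms are bounded. By factorization, they are asymptotically pairwise independent given $Y$. Hence $V-\int\mathsf H(\av{u\psi})\,d\mu_N\to0$ in $L^1$, where $\mathsf H$ is the binary entropy. Each of these integrals therefore concentrates about its mean.

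The functions $\psi\mapsto\mathsf H(\av{u\psi})$ span a dense subspace of the continuous functions on densities. Indeed, every even Taylor coefficient of $\mathsf H$ at $1/2$ is nonzero. A signed measure that annihilates these functions thus annihilates $\av{v\psi}^{2k}$ for all $v$ and $k$. By polarization and $\av\psi=1$, it annihilates all polynomials.

Along a further subsequence, $\mu_N$ therefore converges in probability to a deterministic law $\mu$. This law is shift invariant because the model is. If it were trivial, the posterior of two uniform labels would tend to uniform. Chebyshev's inequality would then give $Q\to0$ for every estimator, a contradiction.

\emph{The fixed point equation.} Add a node $0$, with a uniform label and the same link rates. The old labels are asymptotically balanced. So, up to $o(1)$ in total variation, the new links are obtained by choosing a Poisson$(c)$ number of uniform neighbours with uniform directions, and weighting the joint law by the product of the corresponding values of $K$.

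Let $i$ be another uniform old node. By factorization, at a further cost $o(1)$ we may replace the posterior of these neighbours and of $i$ by the product of its marginals. After this replacement the new links have weight $Z$, node $0$ has posterior $\Pi/Z$, and node $i$ still has posterior $\psi_i$. Joint laws that are close in total variation have posteriors that are close in expectation.

The limiting laws of the two posteriors are therefore the two sides of (\ref{eq:fp}). They agree, because the enlarged model is exchangeable up to an error $O(m/N)$ from the choice of revealed nodes.

Statements (i) and (ii) follow from factorization and $\mu_N\to\mu$. Finally, independence of the labels gives $\sum_iI(t_i;Y)\le I(\bm t;Y)\le I(\bm t;\A)+m\log q$. With (\ref{eq:F}), this yields $I\le\frac c2D(K)$.
\end{proof}

\section{A Three-Point Comparison}\label{ap:B}

By (\ref{eq:spec}), $W=\sum_{k\ge3}b_k^2\le\pi^2/8-1<0.234$. Functions in the span of $\omega$ and $\bar\omega$ will be called \emph{first modes}. A product of three first modes has mean zero, since $\omega$ has order $q\ge5$.

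\begin{lemma}\label{le:mgf}
Let $h$ be real, with $\av h=0$ and $\av{h^2}=2$, and let $g=Sh$. Then $|g|<\sqrt5$, and for all $v\ge0$,
\be\label{eq:mgf}
\av{e^{vg}}\le\tfrac35+\tfrac25\cosh(\sqrt5\,v)\le e^{v^2}-v^4/12 .
\ee
\end{lemma}

\begin{proof}
The second inequality holds term by term, since $(2j)!/j!=2\cdot6\cdots(4j-2)$.

For the first, let the first mode of $h$ have norm $\sqrt2\,r$ and let the rest of $h$ have norm $n$, so that $r^2+n^2/2=1$. Write $g=F+\xi$ accordingly. Then
\[
\av{F^2}=2r^2,\qquad |F|\le2r,\qquad\|\xi\|_2\le b_3n,\qquad|\xi|\le\sqrt{2W}\,n .
\]
Thus $|g|\le M:=2r+\sqrt{2W}n$, and $M^2\le4(1+W)<5$. Put $m_2=\av{g^2}$, $m_3=|\av{g^3}|$, and
\[
A=2-m_2\ge\tfrac89n^2,\qquad B=10-m_2M^2\ge5A .
\]
We claim that
\be\label{eq:m3}
m_3^2\le\tfrac56AB .
\ee

The function $F^2-2r^2$ has norm $\sqrt2r^2$ and lies in the span of $\omega^{\pm2}=\omega^{\mp(q-2)}$. Also $|3F+\xi|\le\sqrt{36+4W}<6.1$. Hence
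\[
m_3\le3\sqrt2\,b_{q-2}\,n+6.1\,b_3^2n^2 .
\]
For (\ref{eq:m3}) it suffices to show $m_3\le0.86\,n\sqrt B$, because $0.86^2<20/27$.

If $q\ge7$, then $b_{q-2}=\tan\frac\pi{2q}\tan\frac\pi q<0.11$, so $m_3\le n(0.47+0.68n)$. We have
\[
M^2\le\tfrac92r^2+18Wn^2\le\tfrac92\bigl(1+\tfrac49n^2\bigr),\qquad m_2\le2\bigl(1-\tfrac49n^2\bigr),
\]
so $B\ge1$. Also $B\ge\frac{40}9n^2$, so $n\le0.48\sqrt B$. Together these give $m_3\le0.8\,n\sqrt B$.

If $q=5$, then $b_3=\sqrt5-2$ and $W<0.056$. In this case $m_3\le n(1.01+0.35n)$ and $B\ge1.55+3.7n^2$. Cauchy--Schwarz gives $m_3^2\le0.7\,n^2B$. This proves (\ref{eq:m3}).

Interpolate $e^{vx}$ by a cubic at the nodes $-M,0,0,M$. The remainder has the sign of $x^2(x^2-M^2)$. So for $|x|\le M$,
\[
e^{vx}\le1+vx+\frac{\cosh vM-1}{M^2}x^2+\frac{\sinh vM-vM}{M^3}x^3 .
\]
Averaging and using $M^2<5$, we see that $\frac35+\frac25\cosh(\sqrt5v)-\av{e^{vg}}$ is at least
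\[
\frac{Av^2}2+B\sum_{j\ge4\text{ even}}5^{(j-4)/2}\frac{v^j}{j!}-m_3\sum_{j\ge3\text{ odd}}5^{(j-3)/2}\frac{v^j}{j!}.
\]
We apply the arithmetic-geometric mean inequality. The term $j=3$ is absorbed by $Av^2/2$ and half of the term $j=4$, since $m_3^2\le\frac32AB$. Each odd term with $j\ge5$ is absorbed by half of each of its two neighbours, since $m_3^2\le B^2/6\le B^2j/(5(j+1))$.
\end{proof}

For $0\le s<1$, define a convex function $\Phi_s$ on $[0,\infty)$ by
\[
\Phi_s(1)=\Phi_s'(1)=0,\qquad\Phi_s''(x)=\max\{1/x-s,\,0\}.
\]
Then $\Phi_s(x)\ge\phi(x)-\frac s2(x-1)^2$, with equality when $sx\le1$.

\begin{lemma}\label{le:ent}
Let $\psi\not\equiv1$ be a density and let $w=\frac12\|S\psi\|_2^2$. Then $D(\psi)\ge w+w^2/42$, and
\be\label{eq:ent}
\av{\Phi_s(\psi)}>(1-s)w-sw^2\qquad\text{for }0\le s\le0.29 .
\ee
\end{lemma}

\begin{proof}
By (\ref{eq:spec}), $w>0$. Apply Lemma \ref{le:mgf} to $h=-S\psi/\sqrt w$. Then $\av{\psi g}=2\sqrt w$, so $w<5/4$.

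Let $\av\cdot_0$ be the average on three points with weights $(\frac15,\frac35,\frac15)$, and let $g_0=(\sqrt5,0,-\sqrt5)$. The densities $x$ on this space with $\av{xg_0}_0=2\sqrt w$ are
\[
x=\bigl(1+u+\sqrt{5w},\ 1-\tfrac23u,\ 1+u-\sqrt{5w}\bigr),\qquad\sqrt{5w}-1\le u\le\tfrac32 .
\]
Choose $u$ to minimize $\av{\Phi_s(x)}_0$. The minimum is interior, because $\Phi_s'(0+)=-\infty$. Stationarity says that $\Phi_s'(x)=vg_0-a$ for some $v\ge0$ and some $a$.

Let $\Phi_s^*(y)=\sup_{x\ge0}(xy-\Phi_s(x))$. Lagrange inversion of $\log x-s(x-1)=y$ gives
\[
(\Phi_s^*)'(y)=\sum_{j\ge1}\frac{(js)^{j-1}}{j!}e^{j(y-s)}
\]
in the interior of the range of $\Phi_s'$. By continuity, on the whole range $\Phi_s^*$ is a constant plus a nonnegative combination of the functions $e^{jy}$. The values of $vg-a$ lie in this range, since $g<\sqrt5$. Lemma \ref{le:mgf} therefore gives
\be\label{eq:red}
\av{\Phi_s(\psi)}\ge2v\sqrt w-a-\av{\Phi_s^*(vg-a)}
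\ge2v\sqrt w-a-\av{\Phi_s^*(vg_0-a)}_0=\av{\Phi_s(x)}_0 .
\ee

For every admissible $u$, the variational formula for entropy and (\ref{eq:mgf}) give
\[
\av{\phi(x)}_0\ge2w-\log(e^w-w^2/12)\ge w+w^2/42 .
\]
Together with (\ref{eq:red}) at $s=0$, this is the first claim.

Since $\av{(x-1)^2}_0=2w+\frac23u^2$, it remains to prove, for every admissible $u$, that
\be\label{eq:three}
\av{\phi(x)}_0-w+sw^2-su^2/3>0 .
\ee
The left side is affine in $s$, and we have just treated $s=0$. So let $s=0.29$.

Put $X=1+u$ and $z=w/X$. Split the entropy according to whether the point is the middle one. By Pinsker's inequality, this binary choice contributes at least $\frac8{25}u^2$. The choice between the outer points contributes $\frac25X\,\mathsf h(\sqrt{5w}/X)$, where
\[
\mathsf h(y)=\tfrac12\bigl(\phi(1+y)+\phi(1-y)\bigr)\ge\frac{y^2}2+\frac{y^4}{12}+\frac{y^6}{30}.
\]
With $a_0=\frac8{25}-\frac s3=\frac{67}{300}$, the left side of (\ref{eq:three}) is therefore at least
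\[
a_0u^2-uz+Gz^2,\qquad G=\frac5{6X}+sX^2+\frac{5z}{3X^2}.
\]
This is positive if $u\le0$ or $z\le a_0u$. In the remaining case,
\[
G-\frac56-s\ge u\Bigl(2s-\frac5{6X}+\frac{5a_0}{3X^2}\Bigr)\ge u\Bigl(2s-\frac5{48a_0}\Bigr)>0 .
\]
Thus $G>337/300$. Since $4\cdot67\cdot337=90316>300^2$, we have $4a_0G>1$, and (\ref{eq:three}) follows.
\end{proof}

\section{Proof of Theorem \ref{th:1}}\label{ap:C}

Lemma \ref{le:up} covers $c\lambda>1$. Suppose that $c\lambda\le1$ and that the Poisson model is detectable. Take $m$, $\sigma$ and $\rho\not\equiv1$ from Lemma \ref{le:fp}. Put
\[
s=c\theta^2<1,\qquad\tau=c\beta^2\le1-s,\qquad w=\tfrac12\|S\rho\|_2^2 .
\]
We first show that, for every $z\in(0,1]$,
\be\label{eq:X}
\mathcal X(z):=\frac c2(z-1-\log z)+z\tau w-\av{\Phi_{zs}(\rho)}\ge0 .
\ee
We then find a $z$ for which this fails.

\emph{The conditional second moment}.
Fix $\zeta>0$. Let $\mathcal O$ be the set of pairs $(\bm t,\sigma)$ whose joint empirical law is within $\zeta$ of the limit in Lemma \ref{le:fp}(ii). Let $\mathcal G$ be the event that the number $|\A|$ of links is at most $(c/2+\zeta)N$. When $\theta>0$, we also require in $\mathcal G$ that the copy graph become a forest after deleting at most $\zeta N$ links. Since $c\theta\le1$, we have $\PP(\mathcal G)\to1$.

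By (\ref{eq:Zlow}), $Z_m\ge e^{-\zeta N}$ with probability tending to one. Hence
\be\label{eq:sm}
1-o(1)\le e^{\zeta N}z^{-(c/2+\zeta)N}q^{-2N}\sum_{(\bm t,\sigma)\in\mathcal O}\E\bigl[z^{|\A|}L_\sigma\one_{\mathcal G}\bigm|\bm t\bigr].
\ee
Below we divide logarithms by $N$ and omit errors that vanish as $N\to\infty$ and then $\zeta\to0$. The factor $q^{-2N}|\mathcal O|$ contributes $-D(\rho)$.

Without the indicator, the expectation in (\ref{eq:sm}) equals
\be\label{eq:plain}
\exp\Bigl(-\frac c{2N}\sum_{i,j}(K^t_{ij}+K^\sigma_{ij}-1)\Bigr)\exp\Bigl(\frac{cz}{2N}\sum_{i,j}K^t_{ij}K^\sigma_{ij}\Bigr).
\ee
The averages of $K^t_{ij}$ and $K^\sigma_{ij}$ tend to one. Because the limiting overlap is circulant and $S$ is antisymmetric, the average of $K^t_{ij}K^\sigma_{ij}$ tends to
\[
\|K_+\rho\|_2^2=1+\theta^2\|\rho-1\|_2^2+2\beta^2w .
\]
So far, the exponent of the right side of (\ref{eq:sm}) is at most
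\be\label{eq:untr}
\frac c2(z-1-\log z)+z\tau w-\Bigl\langle\phi(\rho)-\frac{zs}2(\rho-1)^2\Bigr\rangle .
\ee
If $\theta\le0$, the hypothesis gives $s\le1/q$. Then $zs\rho\le1$, and (\ref{eq:untr}) equals $\mathcal X(z)$.

Let $\theta>0$. In each link factor of $L_\sigma$, expand $K^\sigma$ into the two terms of (\ref{eq:K}). Each link now has one of four types, according to whether it is a copy link for $\bm t$ and whether the copy term was chosen for $\sigma$. The second exponential in (\ref{eq:plain}) is the product of the generating functions of these four multigraphs.

Links of the type copy--copy lie inside the cells $\{i:t_i=a,\sigma_i=b\}$. They have weight $v=zsq^2/N$ per unordered pair. A cell with $n=xN/q^2$ nodes thus contributes $zsx^2/(2q^2)$ to the unrestricted exponent.

On $\mathcal G$, the copy--copy links form a forest together with at most $\zeta N$ further links. The further links contribute a factor at most $\sum_{k\le\zeta N}(CN)^k/k!$, which is negligible in our order of limits. For the forest, let $U(y)=\sum_{k\ge1}k^{k-2}y^k/k!$. By Cayley's formula and $U(1/e)=1/2$ \cite{fs},
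\[
\sum_{\text{forests on }n\text{ nodes}}v^{\#\text{links}}=n!\,[y^n]\,e^{U(vy)/v}\le n!\,(ev)^ne^{1/(2v)} .
\]
This has exponent $q^{-2}\bigl(x\log(zsx)+1/(2zs)\bigr)$. We use this bound in the cells with $zsx>1$. It lowers (\ref{eq:untr}) by $\av{\Delta(\rho)}$, where
\[
\Delta(x)=\Bigl(\frac{zs}2x^2-x\log(zsx)-\frac1{2zs}\Bigr)\one_{zsx>1}.
\]
Both $\Delta$ and $\Delta'$ vanish at $1/(zs)$, and $\Delta''=zs-1/x$ beyond that point. Hence $\phi(x)-\frac{zs}2(x-1)^2+\Delta(x)=\Phi_{zs}(x)$. This proves (\ref{eq:X}).

\emph{The choice of $z$}.
If $s=0$, Lemma \ref{le:ent} gives $\mathcal X(1)<0$. Otherwise write $z=1/(1+y)$. Since $c|\theta|\le1$, we have $c\le1/s$. Also $(z-1-\log z)/z=\phi(1+y)\le y^2/2$. Therefore
\be\label{eq:Om}
\frac{\mathcal X(z)}z\le\frac{y^2}{4s}+\tau w-(1+y)\av{\Phi_{s/(1+y)}(\rho)} .
\ee
Let $s_*=4/(4+\pi^2)<0.29$. If $s\le s_*$, take $y=2sw$. By (\ref{eq:ent}) and $\tau\le1-s$, the right side of (\ref{eq:Om}) is strictly less than
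\[
sw^2+(1-s)w-(1+y-s)w+sw^2=0 .
\]

Now let $s>s_*$. Then $\theta>0$ and $s\le\theta$. The function $k(s)=(1-s)^2/s$ is decreasing on $(0,1)$, so (\ref{eq:par}) and $c\le1/\theta$ give $\tau\le\frac4{\pi^2}k(\theta)\le\frac4{\pi^2}k(s)$.

For each $x$, the ratio $\Phi_s(x)/k(s)$ is nondecreasing in $s$. For $x\le1$ this follows from
\[
\frac{\Phi_s''(x)}{k(s)}=\frac{s(1/x-1)}{(1-s)^2}+\frac s{1-s},
\]
and for $x\ge1$ it follows from
\[
\frac{\Phi_s'(x)}{k(s)}=\int_0^{\min\{1,\,s(x-1)/(1-s)\}}\frac{1-u}{1+u(1-s)/s}\,du .
\]
Take $y=(1-s)y_0$ with $y_0=2s_*w/(1-s_*)$, and let $s'=s/(1+y)$. Then $(1+y)k(s')=(1+y_0)^2k(s)$. So (\ref{eq:Om}) gives
\[
\frac{\mathcal X(z)}{zk(s)}\le\frac{y_0^2}4+\frac4{\pi^2}w-(1+y_0)^2\frac{\av{\Phi_{s'}(\rho)}}{k(s')} .
\]
For fixed $\rho$, the right side is nonincreasing in $s$, because $s'$ increases with $s$. At $s=s_*$ it is negative by the previous case, because $\frac4{\pi^2}k(s_*)=1-s_*$. In all cases (\ref{eq:X}) fails, and Theorem \ref{th:1} follows. \qed

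\section{Proofs of Theorems \ref{th:2} and \ref{th:3}}\label{ap:D}

In this appendix $C$ denotes an absolute constant that may change from line to line. For a density $\psi$, write $f=\psi-1=F+\xi$, where $F$ is the first mode of $\psi$. Put
\[
r^2=\tfrac12\av{F^2},\qquad w=\tfrac12\|S\psi\|_2^2,\qquad R=D(\psi)-r^2,\qquad\ell(y)=\min\{y^2,|y|\}.
\]
Then $|F|\le2r\le2$. We will use $\ell(y)/3\le\phi(1+y)\le y^2$ and $\ell(x+y)\le2\ell(x)+2\ell(y)$.

\begin{lemma}\label{le:stab}
There is an absolute constant $\kappa\in(0,1)$ such that every density satisfies
\be\label{eq:stab}
r^4+\|\xi\|_1^2+\av{\ell(\xi)}\le CR,\qquad w\le r^2+(1-\kappa)R .
\ee
Suppose also that $|\Psi(1+y)-a_2y^2-a_3y^3|\le Ay^4$ on $[-1,3]$, with $|a_2|,|a_3|\le A$. Then
\be\label{eq:taylor}
\bigl|\av{\Psi(\psi)\one_{|\xi|\le1}}-2a_2r^2\bigr|\le CAR .
\ee
\end{lemma}

\begin{proof}
Since $w\ge r^2$, Lemma \ref{le:ent} gives $R\ge D(\psi)-w\ge r^4/42$.

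Let $\psi_0=e^F/\av{e^F}$. Every first mode is the image under $S$ of a first mode of the same norm, so (\ref{eq:mgf}) gives $\log\av{e^F}\le r^2$. Hence
\[
\av{\psi\log(\psi/\psi_0)}=D(\psi)-2r^2+\log\av{e^F}\le R .
\]
The density $\psi_0$ is bounded above and below by positive absolute constants, and $|\psi_0-1-F|\le Cr^2$. This gives $\av{\ell(\xi)}\le CR$. By Pinsker's inequality it also gives $\|\xi\|_1\le\sqrt{2R}+Cr^2$.

Each Fourier coefficient of $\xi$ has modulus at most $\|\xi\|_1$. So $w-r^2\le W\|\xi\|_1^2\le\frac34R+Cr^4$, that is, $D(\psi)-w\ge R/4-Cr^4$. A convex combination with $D(\psi)-w\ge r^4/42$ completes the proof of (\ref{eq:stab}).

Considering $|\xi|\le1$ and $|\xi|>1$ separately, we have
\[
\bigl|\Psi(\psi)\one_{|\xi|\le1}-a_2(F^2+2F\xi)-a_3F^3\bigr|\le CA\bigl(F^4+\ell(\xi)\bigr).
\]
Averaging gives (\ref{eq:taylor}), because $\av{F\xi}=\av{F^3}=0$.
\end{proof}

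\emph{A gap for nontrivial fixed points}.
Consider a sequence of models such that, for a fixed $\alpha\in(0,1)$,
\be\label{eq:hyp}
q\to\infty,\qquad0<|\theta|\le q^{-\alpha},\qquad\beta\to0,\qquad c\lambda\le1,\qquad cD_0\le2\log q .
\ee
Keep the notation $s=c\theta^2$ and $\tau=c\beta^2$. Since $D_0\ge\phi(1+\theta(q-1))/q$, convexity of $\phi$ and the bound $\phi(1+y)\ge\ell(y)/3$ give
\be\label{eq:tail}
c\,\phi(1+\theta y)\le3y\log q\quad(0\le y\le q-1),\qquad s\le C\max\{1/q,|\theta|\}\log q .
\ee
Let $u=1+\theta f$. By (\ref{eq:K}), $|\beta S\psi|\le\delta u$. Along the sequence, $\delta\le C\beta\to0$. With $\mathsf h$ as in Appendix \ref{ap:B},
\be\label{eq:dir}
\frac c2\sum_\pm D(K_\pm\psi)-c\av{\phi(u)}=c\av{u\,\mathsf h(\beta S\psi/u)}\le c\delta^2\le C .
\ee
In particular $c(D(K)-D_0)\le C$, and so $cJ\le2\log q+C$ for every fixed point.

\begin{lemma}\label{le:gap}
Under (\ref{eq:hyp}) there is $a=a(\alpha)>0$ such that, for large $q$, every nontrivial fixed point has $I\ge a\log q$.
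\end{lemma}

\begin{proof}
Let $p=L/\log q$, where $L$ is a large constant depending on $\alpha$. Define
\[
\phi_p(x)=\frac{x^{1+p}-1-(1+p)(x-1)}{p(1+p)},\qquad D_p(\psi)=\av{\phi_p(\psi)},\qquad R_p=D_p(\psi)-r^2 .
\]
Since $\phi_p''(x)=x^{p-1}$, we have $\ell(y)/3\le\phi_p(1+y)\le y^2$ and $\phi_p(x)\le\max\{1,x\}^p\phi(x)$. In particular $D_p\le e^LD$. We will show that every density satisfies
\be\label{eq:sdpi}
\frac c2\sum_\pm D_p(K_\pm\psi)\le D_p(\psi)-\frac\kappa2R_p .
\ee

\emph{Comparison of $R$ and $R_p$.} Apply (\ref{eq:taylor}) to $\phi_p-\phi$, with $a_2=0$ and $A=Cp$. On $\{|\xi|>1\}$, use $\phi_p-\phi\ge-Cp$ and (\ref{eq:stab}). This gives $R_p\ge(1-Cp)R$. Applying (\ref{eq:taylor}) to $\phi_p$ then gives $\av{\phi_p(\psi)\one_{|\xi|>1}}\le CR_p$.

\emph{The undirected part.} If $\psi\le q^{\alpha/2}$, then (\ref{eq:tail}) gives
\[
c\phi_p(u)\le sf^2\le3sq^{\alpha/2}\phi_p(\psi)=o(1)\,\phi_p(\psi).
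\]
If $\psi>q^{\alpha/2}$, then $\max\{1,u\}\le2q^{-\alpha/2}\psi$. For large $L$ we also have $\phi_p(\psi)\ge\psi^{1+p}/(4p)$. So (\ref{eq:tail}) gives $c\phi_p(u)\le24Le^{-\alpha L/2}\phi_p(\psi)$.

We use these two bounds on $\{|\xi|>1\}$. On the complement we use (\ref{eq:taylor}), with $a_2=s/2$ and $A=Cs$. The result is
\be\label{eq:und}
c\av{\phi_p(u)}\le sr^2+\bigl(CLe^{-\alpha L/2}+o(1)\bigr)R_p .
\ee

\emph{The directions.} Let $g=S\psi$. By (\ref{eq:S}), $|g|\le2$ and $|g-SF|\le2\|\xi\|_1$. Put $d=\frac12\sum_\pm\phi_p(u\pm\beta g)-\phi_p(u)$. Where $u\ge1/2$, Taylor's theorem gives
\[
d\le\frac{\beta^2g^2}2u^{p-1}+C\beta^4g^4
\le\frac{\beta^2g^2}2\Bigl(1-(1-p)\theta F+C|\theta|(F^2+|\xi|)\Bigr)+C\beta^4g^4 .
\]
The last expression is nonnegative everywhere. Where $u<1/2$, the bound $|\beta g|\le\delta u$ gives $d\le\beta^2g^2/u\le C\beta^2$. At such points $|\xi|\ge1/(4|\theta|)$, so they have total mass at most $4|\theta|\av{\ell(\xi)}$.

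By (\ref{eq:stab}) and $\av{(SF)^2F}=0$, each of $|\av{g^2F}|$, $\av{g^2F^2}$, $\av{g^2|\xi|}$ and $\av{g^4}$ is at most $CR$. Hence $c\av d\le\tau w+o(1)R$. Add this to (\ref{eq:und}), and use $sr^2+\tau w\le w\le r^2+(1-\kappa)R$. This proves (\ref{eq:sdpi}) when $L$ and then $q$ are large.

\emph{The fixed point.} We use the multiplicativity behind Gallager's exponent \cite{gallager}. Shifting the messages $\chi_j$ independently and uniformly does not change their law. The average of $\av{\Pi^{1+p}}$ over these shifts is $\prod_j\av{\chi_j^{1+p}}$. So (\ref{eq:fp}) and Jensen's inequality give
\be\label{eq:gal}
\int\|\psi\|_{1+p}\,d\mu=\E\|\Pi\|_{1+p}\le\exp\Bigl(c\int\bigl(\|\chi\|_{1+p}-1\bigr)d\nu\Bigr).
\ee
From $\|\psi\|_{1+p}^{1+p}=1+p(1+p)D_p$ we get
\[
pD_p-\tfrac12p^3D_p^2\le\|\psi\|_{1+p}-1\le pD_p .
\]
Let $\bar R=\int R_p\,d\mu$. Take logarithms in (\ref{eq:gal}), and use $\log(1+y)\ge y-y^2/2$ together with (\ref{eq:sdpi}). This yields
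\[
\kappa\bar R\le p^2\int D_p^2\,d\mu+p\Bigl(\int D_p\,d\mu\Bigr)^2\le o(1)\bar R+2p\bar R^2 .
\]
The last step uses $D_p=r^2+R_p$, $r^4\le CR_p$ and $R_p\le e^L\log q$.

By (\ref{eq:stab}), a nontrivial $\mu$ has $\bar R>0$. Hence $\bar R\ge\kappa/(3p)$, and $I\ge e^{-L}\bar R\ge\kappa e^{-L}(3L)^{-1}\log q$.
\end{proof}

\begin{lemma}\label{le:big}
Assume (\ref{eq:hyp}), and take any sequence of nontrivial fixed points.

(i) If $|\theta|\le q^{-1+o(1)}$, then $I\ge(1-o(1))\log q$.

(ii) If $\theta=q^{-\alpha'+o(1)}$ with $0<\alpha'<1$, then $c\cE\to\infty$.
\end{lemma}

\begin{proof}
Weight the law of the messages in (\ref{eq:fp}) by $\Pi(0)$, and call the result $\PP_0$. This is their law given that the root has label $0$. Under $\PP_0$ they form a Poisson process of intensity $c\chi(0)\nu(d\chi)$, and $\psi=\Pi/Z$ has law $\psi(0)\mu(d\psi)$. Write
\[
\iota=\log\psi(0)=\Sigma-\log Z\le\log q,\qquad\Sigma=\sum_j\log\chi_j(0).
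\]
By shift invariance, $\E_0\iota=I$, $\E_0\Sigma=cJ$ and $\E_0\log Z=\E[Z\log Z]\ge0$. Hence $cJ\ge I$. Lemma \ref{le:gap} and (\ref{eq:dir}) then give
\be\label{eq:Ju}
c\int\av{\phi(u)}\,d\mu\ge a\log q-C .
\ee

(i) Fix $\zeta\in(0,1)$. By (\ref{eq:tail}), the points with $\psi\le q^{1-\zeta}$ contribute at most $2sq^{1-\zeta}=o(1)$ to the left side of (\ref{eq:Ju}). The other points contribute at most $3\log q\,\PP_0(\iota>(1-\zeta)\log q)$. So this probability is at least $a/4$ for large $q$.

Adding a message $\chi$ changes $\iota$ by $\log\chi(0)-\log\av{\psi\chi}$. The Poincar\'e inequality for Poisson processes \cite{lp} and shift invariance give
\[
\operatorname{Var}_0\iota\le2c\int\av{\chi\log^2\chi}\,d\nu+2c\iint\av{\psi\chi}\log^2\av{\psi\chi}\,d\mu\,d\nu .
\]
We have $x\log^2x\le C\phi(x)\log(2+x)$. Both $\chi$ and $\av{\psi\chi}$ are at most $\max K=q^{o(1)}$. Hence $\operatorname{Var}_0\iota\le o(\log q)\,c(J+\cE)=o(\log^2q)$. Chebyshev's inequality now gives $I\ge(1-\zeta-o(1))\log q$, and $\zeta$ was arbitrary.

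(ii) We first bound $\E_0\log Z$ from above. Under $\PP_0$, extend the messages to an infinite i.i.d.\ sequence, and apply one uniform shift to all of them. Let $a_k$ be the mutual information between message $k+1$ and the first $k$ messages. By exchangeability, $a_k$ is nondecreasing. The first $k$ messages have density $\av{\chi_1\cdots\chi_k}$ with respect to $\nu^{\otimes k}$. For $n\sim\text{Poisson}(c)$, the chain rule and (\ref{eq:fp}) give
\be\label{eq:logZ}
\E_0\log Z=\E\sum_{k<n}a_k\le\E[na_{n-1}]=c\,\E a_n=c\cE .
\ee

Next we bound it from below. The condition $cD_0\le2\log q$ implies $c\theta\le(2+o(1))/(1-\alpha')$. Also $\phi(u)\le\theta|f|\log(e+u)$. So, for a small fixed $\zeta>0$, the points with $u\le2q^\zeta$ contribute at most $\frac a3\log q$ to (\ref{eq:Ju}). At the other points, $\phi(u)\le u\log q$ and $K_\pm\psi\ge u/2$.

Call a message \emph{large} if $\chi(0)>q^\zeta$. It follows that the total intensity $\Lambda$ of large messages is at least $a/4$. It is also bounded, since $\Lambda(\zeta\log q-1)\le cJ$. Thus there are at least $3/\zeta$ large messages with probability bounded away from zero.

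The contribution $\Sigma'$ of the remaining messages to $\Sigma$ satisfies
\[
\E_0e^{-\Sigma'}=\exp\Bigl(c\int_{\chi(0)>q^\zeta}(\chi(0)-1)\,d\nu\Bigr)\le e^\Lambda ,
\]
where we used $\int\chi(0)\,d\nu=1$. So $\Sigma'\ge-\log q$ with probability tending to one. Therefore, with probability bounded away from zero, $\Sigma\ge2\log q$ and hence $\log Z\ge\log q$. The negative part of $\log Z$ has $\PP_0$-expectation at most $1/e$. Thus $\E_0\log Z\to\infty$, and (\ref{eq:logZ}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The upper bound is in Lemma \ref{le:up}. Suppose that the other assertions fail. Then there is a sequence of detectable models with $q\to\infty$, $c\lambda\le1$ and $c\le(1-\eta)c_u$. By Theorem \ref{th:1}, $c|\theta|>4/5$, and $c\theta>1$ when $\theta$ is positive. Pass to a subsequence on which
\[
\min\Bigl\{1,\frac{\log(1/|\theta|)}{\log q}\Bigr\}\to\alpha'\in[0,1].
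\]
If $\alpha'<1$, then $\theta>0$ for large $q$.

If $\alpha'=0$, Lemma \ref{le:up} gives $c>1/\theta\ge(1-o(1))c_u$, a contradiction.

Otherwise $\theta\to0$, so $c\to\infty$ and $\beta\to0$. Since $c_u\le2\log q/D_0$, condition (\ref{eq:hyp}) holds with $\alpha=\alpha'/2$. Take the fixed points given by Lemma \ref{le:fp}.

If $\alpha'=1$, Lemma \ref{le:big}(i) and the bound $I\le\frac c2D(K)$ give
\be\label{eq:last}
(1-o(1))\log q\le\tfrac c2D_0+C\le(1-\eta)\log q+C,
\ee
a contradiction.

If $0<\alpha'<1$, let $c'=(1+\eta)c$, and let $\cF_N^u$ be the free energy at $\gamma=1$. Reorienting every link at random turns our Poisson model into the one with $\gamma=1$. This can only decrease $I(\bm t;\A)$. By (\ref{eq:F}), (\ref{eq:area}) and Lemma \ref{le:fp}(i),
\[
\limsup_N\cF_N^u(c')\ge\frac{\eta c}2\,\cE-\frac{c'}2\bigl(D(K)-D_0\bigr).
\]
By Lemma \ref{le:big}(ii) and (\ref{eq:dir}), the right side is positive for large $q$. Lemma \ref{le:pos} then gives $c_u\le c'\le(1-\eta^2)c_u$, again a contradiction.
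\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
Both upper bounds are in Lemma \ref{le:up}. Appendix \ref{ap:C}, applied at $\gamma=1$, gives $c_u\ge1/\theta$ for $\theta>0$.

Let $|\theta|\le q^{-1+o(1)}$. Suppose that the undirected model is detectable at $c=(1-\eta)2\log q/D_0$ for infinitely many $q$. At $\gamma=1$, (\ref{eq:tail}) gives $c\lambda=s\to0$, so (\ref{eq:hyp}) holds. Lemmas \ref{le:fp} and \ref{le:big}(i) then give the contradiction (\ref{eq:last}).
\end{proof}

\end{document}
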